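# THE LIMITS OF ADAPTATION TO HÖLDER SMOOTHNESS IN THE WICKSELL PROBLEM

Claude

*Autonomous unpublished manuscript*

Golubev and Levit found the smallest asymptotic risk for estimating a value $G(y)<1$ of the distribution function in the Wicksell problem when $G$ has known Hölder smoothness $\gamma>1/2$. We determine what a single, possibly randomized, estimator can achieve on all these classes at once. For continuous symmetric bowl-shaped losses of at most exponential growth, the attainable bounds on the normalized worst-case risk are exactly those for estimating the total drift of a Brownian motion, when the drift vanishes after time $1/(2\gamma)$ and is nonnegative after time $1/2$. The lower bound holds even if $G$ is kept fixed as the sample grows. Under quadratic loss, an estimator that is efficient for one $\gamma$ has infinite normalized risk on every rougher class, and it can have a smaller risk on a smoother class if and only if $\gamma<1$. The least factor $\kappa$ lost in adapting to $\gamma\in[\gamma_0,q\gamma_0]$ satisfies $\sqrt\kappa=\sqrt{2\log q}-\sqrt{\log\log q}+o(1)$ as $q\to\infty$.

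*AMS subject classifications.* Primary 62G05, 62G20; secondary 62C20, 62B15.

*Key words and phrases.* Wicksell's problem, adaptive estimation, limit experiment, asymptotic admissibility.

## 1. Introduction

Balls of random size are scattered through an opaque medium, and only the discs in which they meet a plane can be measured. In the standard model of this experiment [Wicksell (1925)], the squared radii $X_1,\dots,X_n$ of the discs are independent with density

$$f(x)=\frac1{2m(G)}\int_x^\infty\frac{dG(z)}{\sqrt{z-x}},\quad x\ge0,\qquad m(G)=\int_0^\infty\sqrt z\,dG(z), \tag{1}$$

where $G$ is the distribution function of the squared radii of the balls. Abel's inversion formula gives

$$\Phi(x):=\int_x^\infty\frac{f(z)\,dz}{\sqrt{z-x}}=\frac{\pi(1-G(x))}{2m(G)},\qquad x\ge0. \tag{2}$$

We wish to estimate $G(y)=1-\Phi(y)/\Phi(0)$ at a fixed point $y>0$ with $G(y)<1$.

Groeneboom and Jongbloed (1995) identified the optimal rate $\phi_n^{-1}$, where $\phi_n=\sqrt{n/\log n}$. Golubev and Levit (1998) found the constant. If $G$ has Hölder smoothness $\gamma>1/2$, the locally asymptotically minimax variance is $\sigma_0^2(G)/(2\gamma)$, where

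$$\sigma_0^2(G)=\frac{f(y)+f(0)(1-G(y))^2}{\Phi^2(0)}.$$

It is attained by a kernel estimator with bandwidth $n^{-1/(2\gamma)}$. Thus smoothness can reduce the variance by an arbitrarily large factor, but the estimator has to be given $\gamma$.

This paper determines how much of that gain is available when $\gamma$ is unknown. We show that a bound on the risk, regarded as a function of $\gamma$, is attainable if and only if it is attainable in one explicit Gaussian model. Under quadratic loss there are three consequences.

- No estimator is efficient for two values of $\gamma$, even if uniformity in $G$ is not required. The problem therefore has no counterpart of consistent selection between nested parametric models.
- For $\gamma\ge1$ the worst-case risk of the Golubev–Levit estimator cannot be lowered on any other Hölder class without raising it on its own. For $\gamma<1$ it can be lowered on all smoother classes at no cost.
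- The price of adapting over a long range of exponents is asymptotically twice the logarithm of the ratio of its endpoints. We also find the second term.

The closest work on the Wicksell problem is that of Gili, Jongbloed and van der Vaart (2023), who study the adaptivity and efficiency of the isotonic estimator. Their exponent describes a power law for the increments of $G$. It equals 1 wherever $G$ has a positive continuous density, however smooth that density is, so their question differs from adaptation over Hölder classes. Global quadratic losses are treated by Golubev and Enikeeva (2001) and, for unknown smoothness in white noise, by Enikeeva (2006).

Lepski (1990) and Brown and Low (1996) showed that pointwise adaptation generally has a price. Efromovich (1998) showed that for analytic functions it is the sharp constant that is lost. Brown, Low and Zhao (1997) compare fixed-parameter and uniform asymptotics. Our Gaussian model is a continuous-time, partly one-sided version of the problem of two nested models in Bickel (1983, 1984); see also Armstrong, Kline and Sun (2024). Golubev (2004, 2020) studies adaptive estimation in a discrete version without the sign constraint.

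## 2. Main results

For $\gamma=\alpha+\beta$, with $\alpha\in\{0,1,\dots\}$ and $0<\beta\le1$, put

$$\|G\|_\gamma=\sup_{x\ge0}|G(x)|+\sup_{x>x'\ge0}\frac{|G^{(\alpha)}(x)-G^{(\alpha)}(x')|}{(x-x')^\beta}.$$

The usual interpolation inequalities give $\|G\|_{\gamma'}\le C_\gamma\|G\|_\gamma$ for all $\gamma'\le\gamma$. For $\gamma>1/2$, let $\mathscr G_\gamma(L)$ consist of the distribution functions with

$$G(0)=0,\qquad \|G\|_\gamma\le L,\qquad m(G)\le L,\qquad G(y)\le1-1/L,$$

and let $\mathscr G_\gamma=\bigcup_L\mathscr G_\gamma(L)$. This is the class of Golubev and Levit without the degenerate case $G(y)=1$, in which $\sigma_0(G)=0$.

Fix a continuous even loss function $w\ge0$ that is nondecreasing on $[0,\infty)$ and satisfies $w(z)\le Ce^{C|z|}$ for some $C$. An *estimator* is a sequence $T=(T_n)$ of possibly randomized statistics. Set

$$r_n(T,G)=\mathbf E_G\,w\!\left(\frac{\phi_n(T_n-G(y))}{\sigma_0(G)}\right),$$

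$$R_T(\gamma)=\sup_{G\in\mathscr G_\gamma}\limsup_{n\to\infty}r_n(T,G),\qquad \bar R_T(\gamma)=\sup_L\,\limsup_{n\to\infty}\sup_{G\in\mathscr G_\gamma(L)}r_n(T,G).$$

In $R_T$ the distribution is held fixed as $n\to\infty$, whereas $\bar R_T\ge R_T$ is uniform over balls. The locally uniform risk, maximized over the center of the neighborhood, lies between the two.

In the Gaussian model one observes

$$Z(t)=\int_0^t\mu(s)\,ds+W(t),\qquad 0\le t\le1, \tag{3}$$

where $W$ is a standard Brownian motion, and estimates $\theta(\mu)=\int_0^1\mu(s)\,ds$. A *rule* $\delta$ is a possibly randomized real statistic in this model. For $0<\tau\le 1$ let

$$H_\tau=\{\mu\in L^2[0,1]:\ \mu=0\text{ on }(\tau,1],\ \mu\ge0\text{ on }(1/2,1]\},$$

$$\rho_\delta(\tau)=\sup_{\mu\in H_\tau}\mathbf E_\mu w(\delta-\theta(\mu))\in[0,\infty].$$

**THEOREM 1.** *For every rule $\delta$ there is an estimator $T$ such that*
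$$\bar R_T(\gamma)\le\rho_\delta\big(1/(2\gamma)\big)\qquad\text{for all }\gamma>1/2.$$

The converse holds for the smaller of the two risks.

**THEOREM 2.** *For every estimator $T$ there is a rule $\delta$ such that*
$$R_T(\gamma)\ge\rho_\delta\big(1/(2\gamma)\big)\qquad\text{for all }\gamma>1/2.$$

In the next two theorems $w(z)=z^2$. Call $T$ *$\gamma$-efficient* if $R_T(\gamma)\le1/(2\gamma)$. The kernel estimator of Golubev and Levit has this property.

**THEOREM 3.** *Let $w(z)=z^2$ and $\gamma>1/2$.*

(a) *If $T$ is $\gamma$-efficient and $1/2<\gamma'<\gamma$, then $R_T(\gamma')=\infty$. If also $\gamma>1$, there is a single $G\in\mathscr G_{\gamma'}$ with $\limsup_n r_n(T,G)=\infty$.*

(b) *If $\gamma\ge1$ and $T$ is $\gamma$-efficient, then $R_T(\gamma')=1/(2\gamma)$ for all $\gamma'>\gamma$.*

(c) *If $\gamma<1$, there is an estimator with $\bar R_T(\gamma)\le1/(2\gamma)$ and $\bar R_T(\gamma')<1/(2\gamma)$ for all $\gamma'>\gamma$.*

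The price of adaptation to a set $\Gamma\subset(1/2,\infty)$ is

$$\kappa(\Gamma):=\inf_T\sup_{\gamma\in\Gamma}2\gamma R_T(\gamma)=\inf_\delta\sup_{\gamma\in\Gamma}2\gamma\rho_\delta\big(1/(2\gamma)\big). \tag{4}$$

The equality follows from Theorems 1 and 2, which also show that $\bar R_T$ leads to the same number.

**THEOREM 4.** *Let $w(z)=z^2$.*

(a) *If $\Gamma$ has smallest element $\gamma_0$ and largest element $q\gamma_0$, with $q>1$, then $\kappa(\Gamma)\ge1+(1-1/q)/40$. As $q\to\infty$, uniformly over such sets,*
$$\sqrt{\kappa(\Gamma)}=\sqrt{2\log q}-\sqrt{\log\log q}+o(1).$$

(b) *If $R_T(\gamma)=B/(2\gamma)<\infty$ for some $\gamma$, then for all $\gamma'>1/2$,*
$$R_T(\gamma')\ge\frac1{2\gamma}\exp\big(-(1+\sqrt B)^2\big).$$

By (b), no single estimator has $R_T(\gamma)\to0$ as $\gamma\to\infty$, although the efficiency bound tends to zero.

The origin of model (3) can be described informally as follows. As a function of $t$, the standardized kernel estimator with bandwidth $n^{-t}$ behaves like a Brownian motion, and the changes in its bias form the drift. Smoothness $\gamma$ removes the drift after time $1/(2\gamma)$. To create drift at time $t$, one perturbs the density of $G$ by about $n^{t-1/2}/\sqrt{\log n}$, at distance $n^{-t}$ from $0$ or $y$. For $t<1/2$ this amount is small and may have either sign. For $t>1/2$ it is large, so a smooth $G$ tolerates only positive perturbations. The perturbation needed at $y$ is odd and is then excluded, but at the origin only its right half is needed. This leaves a drift of one sign after time $1/2$, and explains the transition at $\gamma=1$.

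## 3. Upper bound

The first two lemmas will also be used for the lower bound.

**LEMMA 1.** *On $\mathscr G_\gamma(L)$, the quantities $m(G)$, $\Phi(0)$ and $\sigma_0(G)$ are bounded away from $0$ and $\infty$. The densities $f$ are uniformly bounded and satisfy a common Hölder condition on $[0,\infty)$.*

PROOF. We have $\sqrt y/L\le m(G)\le L$, and $f(0)\ge1/(2m^2(G))$ by Jensen's inequality. Integration by parts in (1) gives

$$4m(G)f(x)=\int_0^\infty s^{-3/2}\big(G(x+s)-G(x)\big)\,ds. \tag{5}$$

Let $\eta=\min(\gamma,3/4)$. The increment in (5) is at most $C\min(s^\eta,1)$, so $f$ is bounded. Replacing $x$ by $x'$ changes the increment by at most $C\min(s,|x-x'|)^\eta$. Hence $|f(x)-f(x')|\le C|x-x'|^{\eta-1/2}$. The other assertions follow. □

Write $z_+^{-1/2}=z^{-1/2}\mathbf 1\{z>0\}$. Call a bounded measurable function $U$ on $\mathbf R$ a *regularization* if $U(z)=z_+^{-1/2}+O(|z|^{-3/2})$ as $|z|\to\infty$. Put $U_h(z)=h^{-1/2}U(z/h)$.

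**LEMMA 2.** *Let $U$ and $\tilde U$ be regularizations. Let $g$ be bounded and integrable on $[0,\infty)$ and satisfy a Hölder condition at $0$ and at $y$. For $x,x'\in\{0,y\}$ and $0<h,h'\le y$,*

$$\int_0^\infty|U_h(z-x)g(z)|\,dz=O(1),$$

$$\int_0^\infty U_h(z-x)\tilde U_{h'}(z-x')g(z)\,dz=\mathbf 1\{x=x'\}\,g(x)\log\frac1{h\vee h'}+O(1).$$

*The remainders depend on $g$ only through the bounds in the assumptions.*

PROOF. The first relation follows from $|U_h(z)|\le C|z|^{-1/2}$. Next,

$$\big|U_h(z)-z^{-1/2}\mathbf 1\{z>h\}\big|\le Ch(h+|z|)^{-3/2},$$

and for every real $d$,

$$\int h(h+|z|)^{-3/2}|z-d|^{-1/2}dz=\int(1+|v|)^{-3/2}|v-d/h|^{-1/2}dv\le C.$$

So $U_h$ and $\tilde U_{h'}$ may be replaced in turn by the truncated powers, with an error $O(1)$. If $x\ne x'$, the resulting integral is bounded by $y^{-1/2}\int_y^\infty(z-y)^{-1/2}|g(z)|\,dz=O(1)$. If $x=x'$, it equals $\int_{h\vee h'}^\infty g(x+z)z^{-1}dz$, and the Hölder condition gives the result. □

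Let $K$ be a bounded function on $[0,1]$ with integral 1. The functions

$$U^\pm(z)=\int_0^1K(v)(z\mp v)_+^{-1/2}\,dv$$

are regularizations. We reserve the first $\lfloor\sqrt n\rfloor$ observations for estimating $\sigma_0(G)$. For $h\le y$, let $A_h$ and $B_h$ be the averages of $U_h^-(X_i-y)$ and $U_h^+(X_i)$ over the other observations. Let $\hat G_h$ be $1-A_h/B_h$ truncated to $[-1,2]$, with $\hat G_h=0$ if $B_h=0$. By (2), its natural centering is

$$G_h:=1-\frac{\mathbf E_GA_h}{\mathbf E_GB_h}=1-\frac{\int_0^1K(v)(1-G(y-hv))\,dv}{\int_0^1K(v)(1-G(hv))\,dv}. \tag{6}$$

The window lies to the left of $y$ and to the right of $0$. As a result,

$$G_h\uparrow G(y)\quad\text{as }h\downarrow0,\qquad\text{if }K\equiv1. \tag{7}$$

**LEMMA 3.** *Fix $0<t_1<\dots<t_N\le1$ and kernels $K_1,\dots,K_N$. Let $\hat G_i$ and $G_i$ correspond to the kernel $K_i$ and the bandwidth $n^{-t_i}$. Along any sequence of distributions $G\in\mathscr G_\gamma(L)$, the variables*
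$$\xi_i=\phi_n(\hat G_i-G_i)/\sigma_0(G)$$
*converge jointly in law to $(W(t_i))_{i\le N}$. Moreover, $\limsup_n\mathbf E_Ge^{\lambda|\xi_i|}<\infty$ for every $\lambda>0$.*

PROOF. Let $A_i^\circ=\phi_n(A_i-\mathbf E_GA_i)$ and $B_i^\circ=\phi_n(B_i-\mathbf E_GB_i)$. These are sums of independent centered terms. Since the bandwidths are at least $1/n$, each term is bounded by $C/\sqrt{\log n}$. By Lemmas 1 and 2, up to $o(1)$,

$$\operatorname{Cov}(A_i^\circ,A_j^\circ)=f(y)(t_i\wedge t_j),\quad \operatorname{Cov}(B_i^\circ,B_j^\circ)=f(0)(t_i\wedge t_j),\quad \operatorname{Cov}(A_i^\circ,B_j^\circ)=0.$$

Also $\mathbf E_GA_i-\Phi(y)\to0$ and $\mathbf E_GB_i-\Phi(0)\to0$. Therefore

$$\xi_i=\frac{(1-G(y))B_i^\circ-A_i^\circ}{\Phi(0)\sigma_0(G)}+o_{\mathbf P}(1),$$

and Lindeberg's theorem gives the limit.

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that each exponential moment of $A_i^\circ$ and $B_i^\circ$ is eventually bounded. Finally, $|\xi_i|\le C(|A_i^\circ|+|B_i^\circ|)$ for large $n$. This is elementary when $|B_i-\mathbf E_GB_i|\le\mathbf E_GB_i/2$, and otherwise it follows from $|\hat G_i-G_i|\le3$. □

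PROOF OF THEOREM 1. Fix $\varepsilon>0$, $L$ and a grid $0=t_0<t_1<\dots<t_N=1$ containing $1/2$. Put $\gamma_j=1/(2t_j)$. We first construct $T$ such that

$$\limsup_{n\to\infty}\sup_{G\in\mathscr G_{\gamma_j}(L)}r_n(T,G)\le\rho_\delta(t_j)+\varepsilon,\qquad1\le j<N. \tag{8}$$

Let $\delta_M$ be $\delta$ truncated to $[Z(1)-M,Z(1)+M]$. Since $Z(1)-\theta(\mu)=W(1)$, truncation does not increase the error when $|W(1)|\le M$. In all cases $|\delta_M-\theta(\mu)|\le M+|W(1)|$. By the growth and continuity of $w$ and dominated convergence, we can choose first $M$ and then $c>1$ so that

$$\mathbf E_\mu w\big(c^2(\delta_M-\theta(\mu))\big)\le\mathbf E_\mu w(\delta-\theta(\mu))+\varepsilon\qquad\text{for all }\mu. \tag{9}$$

Take $K_i\equiv1$ if $t_i\ge1/2$. For $t_i<1/2$, take a kernel whose moments of orders $1,\dots,\lceil\gamma_1\rceil$ vanish. On $\mathscr G_{\gamma_j}(L)$, Taylor's formula in (6) bounds the bias by $Cn^{-t_i(\gamma_j\wedge1)}$ in the first case and by $Cn^{-t_i\gamma_j}$ in the second. In both cases

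$$G_i-G(y)=O(n^{-1/2})=o(\phi_n^{-1}),\qquad i\ge j. \tag{10}$$

From the reserved observations construct an estimator $\hat\sigma$ of $\sigma_0(G)$ that is uniformly consistent on the classes in (8). By Lemmas 1 and 2, it suffices to use histograms for $f(0)$ and $f(y)$ and averages of $U_h^\pm$ for $\Phi(0)$ and $\Phi(y)$, all with bandwidth $n^{-1/4}$. Truncate $\hat\sigma$ to a compact subinterval of $(0,\infty)$ containing all the relevant values of $\sigma_0$.

With an independent Brownian motion $W'$, put $Y_0=0$ and

$$Y_i=c^{-1}\Big(\phi_n\hat G_i/\hat\sigma+\sqrt{c^2-1}\,W'(t_i)\Big),\qquad 1\le i\le N.$$

Join the points $(t_i,Y_i)$ by independent Brownian bridges to obtain a path $\hat Z$, and define

$$T_n=c\,\hat\sigma\,\phi_n^{-1}\delta_M(\hat Z).$$

Consider a sequence of distributions in $\mathscr G_{\gamma_j}(L)$, and condition on $\hat\sigma=s_n$. Set $b_0=0$ and

$$b_i=\frac{\phi_nG_i}{cs_n}\quad(1\le i<j),\qquad b_i=\frac{\phi_nG(y)}{cs_n}\quad(i\ge j).$$

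Let $\mu_n$ be constant on the grid intervals, with $\int_0^{t_i}\mu_n=b_i$. It vanishes after $t_j$ and, by (7), is nonnegative after $1/2$. Thus $\mu_n\in H_{t_j}$, and

$$\frac{\phi_n(T_n-G(y))}{\sigma_0(G)}=\frac{cs_n}{\sigma_0(G)}\big(\delta_M(\hat Z)-\theta(\mu_n)\big). \tag{11}$$

By (10),

$$Y_i-b_i=c^{-1}\Big(\sigma_0(G)\xi_i/s_n+\sqrt{c^2-1}\,W'(t_i)\Big)+o(1).$$

The absolute value of (11) is at most $C(M+|Y_N-b_N|)$. By Lemma 3, the losses are therefore uniformly integrable, whatever the values of $s_n$.

Suppose now that $s_n/\sigma_0(G)\to1$. Then $(Y_i-b_i)_{i=1}^N$ converges in law to $(W(t_i))_{i=1}^N$. It also converges in total variation, because it contains a fixed, independent, nondegenerate Gaussian summand. So the variation distance between the law of $\hat Z$ and $\mathbf P_{\mu_n}$ tends to zero, however large $\mu_n$ may be. By (9) and (11), the conditional risk has upper limit at most $\rho_\delta(t_j)+\varepsilon$. Since $\hat\sigma/\sigma_0(G)\to1$ in probability, (8) follows.

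The function $\rho_\delta$ is nondecreasing with values in $[0,\infty]$, so it has at most countably many discontinuities. Choose increasing grids whose union is dense and contains all of them. Apply (8) to the $k$th grid with $L=k$ and $\varepsilon=1/k$. There are $n_1<n_2<\cdots$ such that, for $n\ge n_k$, each of the finitely many suprema in (8) is at most $\rho_\delta(t_j)+2/k$. Use the $k$th estimator when $n_k\le n<n_{k+1}$.

Given $\gamma$ and $L$, let $\tau_k$ be the smallest point of the $k$th grid that is at least $1/(2\gamma)$. For large $k$ we have $\tau_k<1$ and $\mathscr G_\gamma(L)\subset\mathscr G_{1/(2\tau_k)}(k)$. By the choice of the grids, $\rho_\delta(\tau_k)\to\rho_\delta(1/(2\gamma))$. This proves the theorem. □

## 4. The lower bound

We embed model (3) in the Wicksell model near a smooth distribution. A category argument then finds smooth distributions near which a given estimator obeys its risk bounds uniformly.

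Fix $x^*\ge2y$. Let $\mathscr S$ be the set of distribution functions that are infinitely differentiable on $[0,\infty)$ and satisfy $G(0)=0$ and $G(x^*)=1$. Its closure $\mathscr S_\gamma$ in the norm $\|\cdot\|_\gamma$ is a complete metric space. The subset $\mathscr S^+\subset\mathscr S$ on which $G'>0$ throughout $[0,3y/2]$ is dense in every $\mathscr S_\gamma$.

For $G(y)<1$ let

$$p=p(G)=\frac{f(0)(1-G(y))^2}{f(y)+f(0)(1-G(y))^2}$$

be the share of the variance due to the origin. By (5), $f$ depends continuously on $G\in\mathscr S_\gamma$ in the uniform norm, for each $\gamma>1/2$. Hence $p$ and $\sigma_0$ are continuous on $\{G\in\mathscr S_\gamma:G(y)<1\}$. By Fatou's lemma, $r_n(T,\cdot)$ is lower semicontinuous there.

Following Golubev and Levit (1998), we build perturbations from the function $1/z$. Here its amplitude is allowed to depend on the scale. Let $\psi$ be even, infinitely differentiable and nonincreasing on $[0,\infty)$, with $\psi=1$ on $[0,1/2]$ and $\psi=0$ on $[1,\infty)$. Put

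$$\chi_h(z)=\frac{1-\psi(z/h)}z,\qquad U(x)=\frac1\pi\int_x^\infty\frac{\chi_1(z)\,dz}{\sqrt{z-x}}.$$

The function $U$ is bounded and equals $x^{-1/2}$ for $x\ge1$. For $x<0$, the substitution $z=x+s^2$ shows that the principal value of $\int_x^\infty z^{-1}(z-x)^{-1/2}dz$ is zero. Thus, for $x\le-2$,

$$\pi U(x)=\int_0^1\frac{\psi(z)}z\Big((|x|-z)^{-1/2}-(|x|+z)^{-1/2}\Big)dz=O(|x|^{-3/2}).$$

So $U$ is a regularization, and by scaling

$$\int_x^\infty\frac{\chi_h(z)\,dz}{\sqrt{z-x}}=\pi U_h(x). \tag{12}$$

For a step function $\nu=\sum_jc_j\mathbf 1_{(0,t_j]}$, with $0<t_1<t_2<\cdots<1$, set

$$\chi_n[\nu]=\sum_jc_j\big(\chi_{n^{-t_j}}-\chi_{y/2}\big).$$

For large $n$ this function is smooth, odd and supported in $[-y/2,y/2]$. Frullani's integral gives

$$\int_0^\infty\chi_n[\nu](z)\,dz=\log n\int_0^1\nu(t)\,dt+O(1). \tag{13}$$

Let $G\in\mathscr S^+$, and let $\mu\in H_{1/(2\gamma)}$ be a step function. Write $\mu_1=\mu\mathbf 1_{(0,1/2]}$ and $\mu_2=\mu\mathbf 1_{(1/2,1]}$, and define

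$$\nu_0=\frac{\sqrt{f(0)}}{\Phi(0)}\big(\sqrt p\,\mu_1+\mu_2\big),\qquad \nu_y=-\frac{\sqrt{f(y)}}{\Phi(0)}\sqrt{1-p}\;\mu_1,$$

$$a_n(z)=\frac{\chi_n[\nu_0](z)+\chi_n[\nu_y](z-y)}{\sqrt{n\log n}},\qquad G_{n,\mu}(x)=\frac{G(x)+\int_0^xa_n}{1+\int_0^\infty a_n},\quad x\ge0.$$

**LEMMA 4.** *Let $\gamma>1/2$ and $G\in\mathscr S^+$. For step functions $\mu\in H_{1/(2\gamma)}$, the following hold as $n\to\infty$.*

(a) *Eventually $G_{n,\mu}\in\mathscr S$, and $\|G_{n,\mu}-G\|_\gamma\to0$.*

(b) *$\phi_n(G_{n,\mu}(y)-G(y))/\sigma_0(G)\to\theta(\mu_1)+\sqrt p\,\theta(\mu_2)$.*

(c) *Let $\Lambda_{n,\mu}$ be the log likelihood ratio of $G_{n,\mu}$ to $G$ for the sample $X_1,\dots,X_n$. Under $G$, the finite-dimensional distributions of $(\Lambda_{n,\mu})_\mu$ converge to those of $(\int\mu\,dW-\frac12\int\mu^2)_\mu$.*

PROOF. (a) Since $\nu_y$ vanishes after $1/2$, we have $|\chi_n[\nu_y]|\le C\sqrt n$. The same bound holds for $\chi_n[\nu_0](z)$ when $z>n^{-1/2}/2$. For $0<z\le n^{-1/2}/2$, put $\omega_0=0$ and $\omega_j=1-\psi(n^{t_j}z)$. These numbers are nondecreasing in $j$ and vanish when $t_j\le1/2$. For large $n$, summation by parts gives

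$$z\,\chi_n[\nu_0](z)=\sum_jc_j\omega_j=\sum_j\nu_0(t_j)(\omega_j-\omega_{j-1})\ge0,$$

because $\nu_0\ge0$ after $1/2$. Hence $a_n\ge-C/\sqrt{\log n}$ on $[0,\infty)$. As $a_n$ vanishes beyond $3y/2$, it follows that $G_{n,\mu}\in\mathscr S$ for large $n$.

A primitive of $\chi_1$ has bounded derivatives of all positive orders. Its increments over intervals of length $d$ are at most $C\log(1+d)$. It therefore has a finite Hölder seminorm of every positive order, and the seminorm of order $\gamma$ of a primitive of $\chi_h$ is $Ch^{-\gamma}$. All the $t_j$ are at most $1/(2\gamma)$, so

$$\Big\|\int_0^{\,\cdot}a_n\Big\|_\gamma\le C\,\frac{\log n+\sqrt n}{\sqrt{n\log n}}\to0.$$

(b) By (13) and the oddness of $\chi_n[\nu_y]$,

$$\phi_n(G_{n,\mu}(y)-G(y))\to(1-G(y))\int\nu_0-\int\nu_y.$$

Now substitute $(1-G(y))\sqrt{f(0)}/\Phi(0)=\sqrt p\,\sigma_0$ and $\sqrt{f(y)}/\Phi(0)=\sqrt{1-p}\,\sigma_0$.

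(c) By (1), the density of an observation under $G_{n,\mu}$ is $f(1+s_\mu)/(1+\mathbf E_Gs_\mu(X_1))$, where

$$s_\mu(x)=\frac{\mathbf 1\{x\le3y/2\}}{2m(G)f(x)}\int_x^\infty\frac{a_n(z)\,dz}{\sqrt{z-x}}.$$

The density $f$ is positive and Hölder continuous on $[0,3y/2]$. Use (12) and apply Lemma 2 with $g=\mathbf 1_{[0,3y/2]}/f$. This gives

$$\sup|s_\mu|=O\big((\log n)^{-1/2}\big),\qquad \mathbf E_G|s_\mu(X_1)|=O\big((n\log n)^{-1/2}\big).$$

Since $t\wedge t'=\int\mathbf 1_{(0,t]}\mathbf 1_{(0,t']}$, it also gives

$$n\,\mathbf E_G\,s_\mu(X_1)s_{\tilde\mu}(X_1)\to\Phi^2(0)\left(\frac{\int\nu_0\tilde\nu_0}{f(0)}+\frac{\int\nu_y\tilde\nu_y}{f(y)}\right)=\int\mu\tilde\mu.$$

In particular $\sum_is_\mu^2(X_i)\to\int\mu^2$ in probability and $n(\mathbf E_Gs_\mu(X_1))^2\to0$. Expanding the logarithms,

$$\Lambda_{n,\mu}=\sum_{i=1}^n\big(s_\mu(X_i)-\mathbf E_Gs_\mu(X_i)\big)-\frac12\int\mu^2+o_{\mathbf P}(1).$$

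Lindeberg's theorem completes the proof. □

The next lemma contains Theorem 2. For exponents above 1, it also localizes the lower bound to arbitrarily small open sets.

**LEMMA 5.** *Let $\gamma_0\ge1/2$. Let $\mathscr O$ be a set of distribution functions with $G(y)<1$ such that $\mathscr O\cap\mathscr S_\gamma$ is nonempty and open in $\mathscr S_\gamma$ for every $\gamma>\gamma_0$. Assume that either* (i) *$\gamma_0\ge1$ or* (ii) *$\sup_{\mathscr O\cap\mathscr S}p=1$. Then for every estimator $T$ there is a rule $\delta$ such that*

$$\rho_\delta\big(1/(2\gamma)\big)\le R(\gamma):=\sup_{G\in\mathscr O\cap\mathscr S_\gamma}\limsup_{n\to\infty}r_n(T,G),\qquad\gamma>\gamma_0.$$

PROOF. Enumerate the rationals greater than $\gamma_0$. Fix $k$, and let $\gamma_1<\dots<\gamma_k$ be the first $k$ of them, arranged in increasing order. Put $V_0=\mathscr O\cap\mathscr S_{\gamma_1}$. In case (ii), intersect this set with $\{p>1-1/k\}$.

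We construct nonempty sets $V_0\supset V_1\supset\dots\supset V_k$, with $V_i$ open in $\mathscr S_{\gamma_i}$ for $i\ge1$. Given $V_{i-1}$, the set $V_{i-1}\cap\mathscr S_{\gamma_i}$ is open in $\mathscr S_{\gamma_i}$. It is nonempty because $\mathscr S$ is dense. It is the union over $N$ of its relatively closed subsets on which

$$r_n(T,G)\le R(\gamma_i)+1/k\qquad\text{for all }n\ge N.$$

By Baire's theorem one of these subsets has nonempty interior, which we take as $V_i$.

Choose $G^k\in V_k\cap\mathscr S^+$. This distribution belongs to every $V_i$. By Lemma 4(a), for each $i\le k$ and each step function $\mu\in H_{1/(2\gamma_i)}$,

$$r_n(T,G^k_{n,\mu})\le R(\gamma_i)+1/k\qquad\text{for all large }n. \tag{14}$$

Let $D$ be the countable set of step functions with rational values and rational jump points that lie in $H_{1/(2\gamma)}$ for some $\gamma>\gamma_0$. Choose $n_k$ so large that, at $n=n_k$ and for the first $k$ elements of $D$, the following hold:

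- all applicable inequalities (14);
- the limits in Lemma 4(b) and (c), to within $1/k$, using the Prokhorov metric for the joint law in (c);
- $|\sigma_0(G^k_{n,\mu})/\sigma_0(G^k)-1|\le1/k$.

In case (i) we have $\mu_2=0$, and in case (ii) we have $p(G^k)\to1$. In either case, for $\mu\in D$,

$$\phi_{n_k}\big(G^k_{n_k,\mu}(y)-G^k(y)\big)/\sigma_0(G^k)\to\theta(\mu). \tag{15}$$

We now use Le Cam's representation argument [cf. van der Vaart (1998), Chapters 6 and 9]. Put $S_k=\phi_{n_k}(T_{n_k}-G^k(y))/\sigma_0(G^k)$. Under $G^k$, a subsequence of $(S_k,(\Lambda_{n_k,\mu})_{\mu\in D})$ converges in law in $[-\infty,\infty]\times\mathbf R^D$, say to $(S,\Lambda)$. The law of $\Lambda$ is that of

$$\Lambda(Z)=\Big(\int\mu\,dZ-\frac12\int\mu^2\Big)_{\mu\in D}$$

under zero drift. Let $\delta$ be drawn from the conditional law of $S$ given $\Lambda=\Lambda(Z)$. By Le Cam's third lemma and the Cameron–Martin formula, the law of $S_k$ under $G^k_{n_k,\mu}$ converges along the subsequence to the law of $\delta$ under $\mathbf P_\mu$.

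Set $w(\pm\infty)=\sup w$. Then (14), (15) and Fatou's lemma give

$$\mathbf E_\mu w(\delta-\theta(\mu))\le R(\gamma'),\qquad\mu\in D\cap H_{1/(2\gamma')}, \tag{16}$$

for all rational $\gamma'>\gamma_0$. Replacing infinite values of $\delta$ by zero does not increase the left side.

Finally, fix a real $\gamma>\gamma_0$. The functions in (16) with $\gamma'>\gamma$ are dense in $H_{1/(2\gamma)}$, and $R(\gamma')\le R(\gamma)$. The left side of (16) is lower semicontinuous in $\mu\in L^2$, again by Fatou's lemma. This proves the assertion. □

PROOF OF THEOREM 2. Apply Lemma 5 with $\gamma_0=1/2$ and $\mathscr O=\{G:G(y)<1\}$. To verify (ii), take $G=(F_1+F_2)/2$, where $F_1\in\mathscr S^+$ is fixed and $F_2\in\mathscr S$ is concentrated on $[0,\eta]$, with $\eta<y$. Then $G(y)$ and $m(G)f(y)$ do not depend on $\eta$, whereas $m(G)f(0)\ge\eta^{-1/2}/4$. Hence $p(G)\to1$ as $\eta\to0$. □

## 5. Quadratic loss

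From now on $w(z)=z^2$, and $Q$ denotes the upper tail of the standard normal law. We begin with a constrained risk inequality of the type introduced by Brown and Low (1996). Its feature here is that the common variance $s$ is subtracted from both risks.

**LEMMA 6.** *If $0<s<t\le1$ and $\rho_\delta(t)<\infty$, then $\rho_\delta(s)\ge s$ and, for all $\vartheta\ge0$,*

$$\sqrt{\rho_\delta(t)-s}+e^{\vartheta^2/2}\sqrt{\rho_\delta(s)-s}\ \ge\ \vartheta\sqrt{t-s}.$$

PROOF. Take

$$\mu=\frac as\mathbf 1_{(0,s]}+\frac{\vartheta}{\sqrt{t-s}}\mathbf 1_{(s,t]},$$

where $a$ is random, with a smooth density $g$ of compact support in $(0,\infty)$ and finite Fisher information $I$. By dilating $g$ we can make $I$ arbitrarily small. We have $\mu\in H_t$, and $\mu\in H_s$ if $\vartheta=0$. Write $\mathbf E^\vartheta$ for the joint expectation.

Put $\Delta=\delta-Z(s)$ and $b=\vartheta\sqrt{t-s}$, so that $\delta-\theta(\mu)=(\Delta-b)+W(s)$. The score for $a$ is $W(s)/s$. Integration by parts in $a$ gives

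$$\big|\mathbf E^\vartheta(\Delta-b)W(s)\big|=s\left|\mathbf E^\vartheta(\Delta-b)\frac{g'(a)}{g(a)}\right|\le s\sqrt I\big(\sqrt{\rho_\delta(t)}+1\big).$$

Consequently, as $I\to0$,

$$\mathbf E^\vartheta(\Delta-b)^2\le\rho_\delta(t)-s+o(1),\qquad \mathbf E^0\Delta^2\le\rho_\delta(s)-s+o(1).$$

The likelihood ratio of the two joint laws has second moment $e^{\vartheta^2}$ under $\mathbf E^0$. By the Cauchy–Schwarz inequality,

$$b\le\mathbf E^\vartheta|\Delta-b|+\mathbf E^\vartheta|\Delta|\le\big(\mathbf E^\vartheta(\Delta-b)^2\big)^{1/2}+e^{\vartheta^2/2}\big(\mathbf E^0\Delta^2\big)^{1/2}.$$

Let $I\to0$. □

PROOF OF THEOREM 3. Put $\tau=1/(2\gamma)$.

(a) The rule supplied by Theorem 2 has $\rho_\delta(\tau)\le\tau$. Lemma 6 with $s=\tau$ and $\vartheta\to\infty$ shows that any such rule has $\rho_\delta(t)=\infty$ for all $t>\tau$. Hence $R_T(\gamma')=\infty$.

For the second assertion we may assume $1\le\gamma'<\gamma$. Suppose that $\limsup_nr_n(T,G)<\infty$ for every $G\in\mathscr G_{\gamma'}$. The open set $\{G\in\mathscr S_{\gamma'}:G(y)<1\}$ is then the union over $N$ of its relatively closed subsets on which $r_n(T,G)\le N$ for all $n\ge N$. One of these has a nonempty interior $\mathscr O$. Lemma 5(i), with $\gamma_0=\gamma'$, gives a rule with $\rho_\delta(\tau)\le\tau$ and $\rho_\delta(t)\le N$ for $\tau<t<1/(2\gamma')$. We have just seen that this is impossible.

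(b) Now $\tau\le1/2$, so $H_\tau$ contains the whole line $\mu=(a/\tau)\mathbf 1_{(0,\tau]}$, $a\in\mathbf R$. On this line $Z(\tau)\sim\mathscr N(a,\tau)$ is sufficient and is an admissible estimator of $a$ [Blyth (1951)]. The rule from Theorem 2 has risk at most $\tau$ on the line, so its risk at $\mu=0$ equals $\tau$. Since $0$ belongs to every $H_s$, we get $R_T(\gamma')\ge\tau$. The reverse inequality holds because $\mathscr G_{\gamma'}\subset\mathscr G_\gamma$.

(c) Now $\tau>1/2$. For $1/2\le s\le\tau$ let $\delta_s=\max(Z(s),Z(\tau))$. If $\mu\in H_\tau$, then $b=\int_s^\tau\mu\ge0$ and

$$\delta_s-\theta(\mu)=W(s)+\big[(b+W(\tau)-W(s))_+-b\big].$$

The two terms are independent, and the second is at most $|W(\tau)-W(s)|$ in absolute value. So the risk is at most $\tau$, and it equals $\tau-(\tau-s)/2$ when $b=0$. Let $\delta$ be the average of $\delta_s$ over $s\in[1/2,\tau]$. By Jensen's inequality,

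$$\rho_\delta(t)\le\tau-\frac{\big(\tau-\max(t,1/2)\big)^2}{4\tau-2},\qquad0<t\le\tau.$$

Apply Theorem 1. □

The last lemma uses pairwise comparisons, as does Lepski's (1990) method. Our rule proceeds from smooth to rough models and restarts after each rejection. In this way it keeps the second-order term familiar from thresholding a single normal mean [cf. Bickel (1983), Johnstone (1994)].

**LEMMA 7.** *For $0<t_0<qt_0\le1$ there is a rule $\delta$ such that, as $q\to\infty$,*

$$\rho_\delta(\tau)\le\tau\Big(\sqrt{2\log q}-\sqrt{\log\log q}+o(1)\Big)^2,$$

*uniformly in $t_0$ and $\tau\in[t_0,qt_0]$.*

PROOF. Let $\lambda^2=2\log q+10\log\log q$ and $N=\lceil\lambda^2\log q\rceil\le\lambda^4$. Put $t_i=t_0q^{i/N}$ for $0\le i\le N$. Define $S_0=t_0$ and

$$S_i=\begin{cases}t_i,&\text{if }|Z(t_i)-Z(S_{i-1})|>\lambda\sqrt{t_i-S_{i-1}},\\ S_{i-1},&\text{otherwise.}\end{cases}$$

The rule is $\delta=Z(S_N)$. By construction,

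$$|Z(t_i)-Z(S_i)|\le\lambda\sqrt{t_i-S_i}\qquad\text{for all }i. \tag{17}$$

We have $t_i/t_{i-1}\le e^{1/\lambda^2}$ and $\lambda-\sqrt{2\log\lambda}=\sqrt{2\log q}-\sqrt{\log\log q}+o(1)$. It therefore suffices to bound the risk by $\tau(\lambda-\sqrt{2\log\lambda}+o(1))^2$ when $\tau=t_j$ and $\mu\in H_\tau$. In that case $Z(t)-\theta=W(t)$ for $t\ge\tau$, so

$$(\delta-\theta)^2\le(Z(S_j)-\theta)^2+W^2(S_N)\mathbf 1\{S_N>\tau\}. \tag{18}$$

*The second term of* (18). By Doob's inequality, the event $S_N\le16\tau$ contributes at most $64\tau$ to its expectation. Suppose that $S_N=t=t_i>16\tau$, and let $s=S_{i-1}$. If $s\ge\tau$, then

$$|W(t)-W(s)|>\lambda\sqrt{t-s}. \tag{19}$$

If $s<\tau$, then $s=S_j$, and (17) gives

$$|W(t)-W(\tau)|>\lambda\big(\sqrt{t-s}-\sqrt{\tau-s}\big)\ge\lambda\big(\sqrt t-\sqrt\tau\big). \tag{20}$$

For a standard normal $\xi$ that is jointly Gaussian with $W(t)$, and for $v\ge0$,

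$$\mathbf EW^2(t)\mathbf 1\{|\xi|>v\}\le Ct(1+v)e^{-v^2/2}.$$

Since $t\le q\tau$ and $qe^{-\lambda^2/2}=O(\lambda^{-10})$, the events (19) contribute at most $C\tau N^2\lambda^{-9}=o(\tau)$ in total. The event (20) with $t=x\tau$ contributes at most

$$C\tau\lambda x\exp\big(-\lambda^2(1-x^{-1/2})^2/2\big).$$

This is at most $C\tau\lambda^5e^{-9\lambda^2/32}$ for $16<x\le\lambda^4$, and at most $C\tau\lambda^{-9}$ for $\lambda^4<x\le q$. Summation over the grid gives $o(\tau)$. Hence the second term of (18) has expectation $O(\tau)$.

*The first term of* (18). Rescale time and space so that $\tau=1$. Put $E=Z(S_j)-\theta$, $\eta=(\log\lambda)^{-2}$ and $\lambda_1=\lambda(1-\eta/4)$. Let $E'=Z(S_l)-\theta$, where $t_l$ is the last grid point not exceeding $\eta$. If there is no such point, let $E'=0$. Let $\mathcal B$ be the event $|E'-W(1)|\le\lambda$.

If $S_j>\eta$, then (17) gives $|E|\le\lambda(1-\eta/2)+|W(1)|$. If $S_j\le\eta$, then $E=E'$ and $\mathcal B$ occurs. Define $v$ by $|E'|=|W(\eta)|+\lambda-v\sqrt{1-\eta}$. In both cases,

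$$|E|\le\max\Big\{\lambda_1,\big(\lambda-v\sqrt{1-\eta}\big)\mathbf 1_{\mathcal B}\Big\}+|W(\eta)|+\big(|W(1)|-\lambda\eta/4\big)_+.$$

The last two terms tend to zero in $L^2$. The variable $v$ is determined by the path up to time $\eta$. Given that path, $\mathcal B$ has probability at most $1-Q(v)$. So the conditional second moment of the maximum is at most

$$\Psi(v)=\lambda_1^2+\Big[\big(\lambda-v\sqrt{1-\eta}\big)_+^2-\lambda_1^2\Big]_+\big(1-Q(v)\big).$$

Define $u$ by $Q(u)=1/(\eta^2\lambda)$, so that $u=\sqrt{2\log\lambda}+o(1)$. Take $\lambda$ large. For $v\ge u$ we have $\Psi(v)\le(\lambda-u\sqrt{1-\eta})^2$. For $v<u$, write $v_-=\max(-v,0)$ and use $\lambda^2-\lambda_1^2\ge\lambda^2\eta/4$ to obtain

$$\begin{aligned}\Psi(v)&\le\lambda^2-(\lambda^2-\lambda_1^2)Q(u)+(2\lambda v_-+v_-^2)Q(v_-)\\&\le\lambda^2-\tfrac14\lambda(\log\lambda)^2+C\lambda\ \le\ (\lambda-u)^2.\end{aligned}$$

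Since $u\eta\to0$, the $L^2$ norm of $E$ is at most $\lambda-\sqrt{2\log\lambda}+o(1)$. The contribution $O(\tau)$ of the second term of (18) is absorbed in this remainder. □

PROOF OF THEOREM 4. (a) We use (4), with $t=1/(2\gamma_0)$ and $s=t/q$. Suppose that a rule satisfies

$$\rho_\delta(s)\le\kappa s,\qquad\rho_\delta(t)\le\kappa t. \tag{21}$$

If $\kappa\le1+(1-1/q)/40$, then $\rho_\delta(s)-s\le(t-s)/40$ and $\rho_\delta(t)-s\le41(t-s)/40$. Lemma 6 with $\vartheta=1.6$ would give

$$1.6\le\sqrt{41/40}+e^{1.28}/\sqrt{40}<1.59.$$

This contradiction proves the first assertion.

The upper bound in the asymptotic formula is Lemma 7. For the lower bound put $\ell=\sqrt{2\log q}$. We may assume $\kappa\le\ell^2$ in (21). Let $\mathcal A$ be the event $|\delta|>\sqrt t/\ell$. By Chebyshev's inequality,

$$\mathbf P_0(\mathcal A)\le\ell^4e^{-\ell^2/2}=:Q(z),\qquad\text{where }z=\ell+o(1).$$

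Take $u=\sqrt{2\log\ell}$ and $\mu=(z-u)t^{-1/2}\mathbf 1_{(0,t]}\in H_t$. The Neyman–Pearson lemma gives $\mathbf P_\mu(\mathcal A)\le Q(u)\le1/(u\ell)$. Since $\theta(\mu)=(z-u)\sqrt t$, the second inequality in (21) implies

$$\kappa\ge(z-u-1/\ell)^2\big(1-1/(u\ell)\big).$$

Thus $\sqrt\kappa\ge\ell-u-o(1)$, and $u=\sqrt{\log\log q}+o(1)$.

(b) Let $\delta$ be the rule from Theorem 2, and put $t=1/(2\gamma)$. Apply Lemma 6 with $\vartheta=1+\sqrt B$ and let $s\downarrow0$. This gives $\inf_s\rho_\delta(s)\ge te^{-\vartheta^2}$, and the assertion follows from Theorem 2. □
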